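# Few per Round, Many in Total: The Client Complexity of Query-Efficient Federated Discrete Prompt Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box discrete prompt learning selects $n$ tokens from a vocabulary of size $N$ using only loss queries. FedOne (Wang et al., 2025) reduces participation in its federated version to one client per round. We ask how far participation over the whole run can be reduced if clients may be reactivated at will. Suppose that the effect of a token edit has relative variance at most $\delta$ across clients, with effects below $\epsilon$ counted as $\epsilon$. For polynomially small $\epsilon$, we show that finding an $\epsilon$-locally optimal prompt takes $n\log N/\log(1+1/\delta)$ distinct clients, up to one logarithmic factor. The lower bound holds for every randomized protocol making at most $N^{cn}$ exact queries, and a protocol with one client per round attains the upper bound. For $\delta\le1$, a single client can solve the hard instances by exhaustive search, so the extra clients are a cost of query efficiency.

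## 1 Introduction

Black-box discrete prompt learning (BDPL) adapts a language model that is reachable only through an API (Diao et al., 2023). Its federated versions draw on the data of many clients (Lin et al., 2023), each of which pays for its queries. Wang et al. (2025) analyze this cost under bounded gradient diversity and recommend activating one client per round. They leave the general study of cost-aware participation to future work.

One client per round can still mean many clients in total, since FedOne samples anew in every round. When clients are similar, it seems enough to enroll a small panel and reuse it. Indeed, at constant diversity, $O(\log(nN))$ clients can estimate the effects of all token edits at a given prompt.

However, the prompts that a protocol visits depend on the panel, so the panel may be unrepresentative exactly where it is consulted. Known lower bounds for adaptive data reuse do not show that this is unavoidable. Their adversary remembers the whole interaction and cannot be rewound. A loss function is a fixed table: its only memory is the prompt, and the learner can backtrack freely.

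Let $H=n\log N$ be the number of bits in a prompt, with logarithms in base two. Our contributions are as follows.

- We prove that, at constant diversity, every protocol with at most $2^{cH}$ queries needs $\Omega(H/\log H)$ distinct clients. Even at relative variance $1/\mathrm{poly}(H)$, it needs $\Omega(H/\log^2H)$.
- We match the lower bound up to one logarithmic factor at every level of heterogeneity. Finding one locally optimal prompt thus takes nearly as many clients as estimating every edit of every prompt.
- The proof builds a fingerprinting scheme into the loss. Its verdicts can be predicted from the participants' own data, so backtracking gives the learner nothing.

## 2 Method

### 2.1 Federated Prompt Learning with Reusable Clients

Client $k\in[K]$ has a loss $\mathcal L^k$ on prompts $\Phi\in\mathbb Z_N^n$. The objective is $\mathcal L=\frac1K\sum_k\mathcal L^k$. An *edit* is an ordered pair $(\Phi,\Phi')$ of prompts differing in one token. Its effects are
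$$\Delta^k=\mathcal L^k(\Phi')-\mathcal L^k(\Phi),\qquad \Delta=\mathcal L(\Phi')-\mathcal L(\Phi).$$
A prompt is *$\epsilon$-locally optimal* if all its edits have $\Delta\ge-\epsilon$.

An *$(m,Q)$-protocol* is an adaptive randomized algorithm that makes at most $Q$ queries $(k,\Phi)$, involving at most $m$ distinct clients, and then outputs a prompt. Each query returns $\mathcal L^k(\Phi)$ exactly. Rounds, local steps, communication and client selection are unrestricted.

Wang et al. instead measure the gradient norm of the expected loss $F(\alpha)$ in the Gumbel-Softmax parameters. No lower bound is possible for that criterion. Since $F(t\alpha)=F(\alpha)$, we have $\nabla F(t\alpha)=\nabla F(\alpha)/t$, so rescaling makes the gradient small without any query. We therefore judge the prompt that is finally deployed.

### 2.2 The Hard Instance

Fix $0<\delta\le1$ and a power of two $m$. We take $\epsilon=1/2$ and rescale later. Let $g$ be the least positive integer with $(g+2)2^{-g}\le\delta/64$, and put
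$$q=(g+2)m,\qquad K=2^gm,\qquad r=\lfloor (n-2)/4\rfloor,\qquad b=r\lfloor N/2\rfloor,$$
$$A=16n,\quad \gamma=\frac{\sqrt\delta}{8A},\quad R=\Big\lceil\frac{2H}{\gamma^2}\Big\rceil,\quad \ell=\lceil18q^2R^2H\rceil,\quad W=\frac{8A\ell}{\sqrt\delta}.$$

**Markings.** Identify clients with binary strings of length $\log K$. A *marking* $\mathcal T$ is a prefix-closed set of binary strings of length at most $\log K$. Client $k$ is *silenced* if $k\in\mathcal T$. Otherwise it is *live*, and its *cell* $w(k)$ is its shortest prefix outside $\mathcal T$. There are at most $|\mathcal T|+1$ cells.

**States.** A state is a tuple $s=(\mathcal T,j,C,\zeta)$ with $|\mathcal T|\le q$ and a nonce $\zeta$ of $\lceil H/400\rceil$ bits.

- If $|\mathcal T|<q$, then $0\le j\le\ell$, and $C$ holds a counter $C_w\in\{0,\dots,jR\}$ for each cell $w$. The state is *inner* if $j<\ell$ and *closing* if $j=\ell$.
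- If $|\mathcal T|=q$, then $j=0$ and $C=0$, and the state is *terminal*.

Let $\mathcal S$ be the set of states, and let $s_0=(\emptyset,0,0,0)$.

**Transitions.** Each non-terminal state has $b$ outgoing edges. Each edge $e$ carries a uniform nonce $\zeta_e$, and the data of different edges are independent.

An edge leaving an inner state also carries $p_e\sim\mathrm{Unif}[0,1]$ and a *key* $X_{e,w}\sim\mathrm{Bin}(R,p_e)$ for each cell $w$. The keys are independent given $p_e$. The edge leads to the child $(\mathcal T,j+1,C+X_e,\zeta_e)$.

An edge leaving a closing state leads to the child $(\mathcal T',0,0,\zeta_e)$. If
$$\min_wC_w\le R\ell/3\qquad\text{or}\qquad\max_wC_w-\min_wC_w>\gamma R\ell,\tag{1}$$
then $\mathcal T'$ is $\mathcal T$ together with the cell of smallest counter, ties being broken lexicographically. Otherwise $\mathcal T'=\mathcal T$.

**Prompts.** A prompt has two halves. Each consists of a seal token, a name register of $r$ tokens and a choice register of $r$ tokens. The at most three remaining positions are ignored. A half is *sealed* if its seal is $1$ and *unsealed* if it is $0$.

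States are named by an independent, uniformly random injection $\pi$ from $\mathcal S$ to the words of $\mathbb Z_N^r$ with coordinate sum zero. Two names therefore never differ in exactly one token.

A choice register is *blank* if it is zero. It holds a *choice* if exactly one entry is nonzero and that entry lies in $\{1,\dots,\lfloor N/2\rfloor\}$. The $b$ choices index the outgoing edges of a state.

There are three kinds of *valid* prompts, each with an owner and an offset. In the last two rows, $s$ is non-terminal and $s'$ is its child under the choice $z$.

| Kind | Content | Owner | Offset |
|---|---|---|---|
| Resting | One half is sealed and holds $(\pi(s),\text{blank})$. The other is unsealed and arbitrary. | $s$ | $0$ |
| Writing | One half is sealed and holds $(\pi(s),z)$. The other is unsealed, at Hamming distance $d$ from $(\pi(s'),\text{blank})$. | $s'$ | $2+d$ |
| Handover | Both halves are sealed. They hold $(\pi(s),z)$ and $(\pi(s'),\text{blank})$, in either order. | $s'$ | $1$ |

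All offsets lie in $[0,n]$. Let $\Phi_0$ be the resting prompt of $s_0$ whose second half is zero.

**Losses.** For invalid $\Phi$, set $\mathcal L^k(\Phi)=W+\mathrm{dist}(\Phi,\Phi_0)$, using Hamming distance. For valid $\Phi$ with owner $(\mathcal T,j,C,\zeta)$ and offset $o$, set
$$\mathcal L^k(\Phi)=-W|\mathcal T|+\mathbf 1\{k\notin\mathcal T\}\Big[A\Big(\frac{C_{w(k)}}R-\frac j4\Big)+o\Big].\tag{2}$$

### 2.3 Algorithm

The upper bound uses local search with a fixed panel and median-of-means estimates.

> **Algorithm 1: Panel search**
>
> 1. Sample $J$ groups of $\lceil256\delta\rceil$ clients, uniformly with replacement, where $J$ is odd. Start from any prompt.
> 2. Activate the panel members one per round. Each reports $\Delta^k$ for all edits of the current prompt.
> 3. For each edit, let $\hat\Delta$ be the median of the $J$ group means.
> 4. If some edit has $\hat\Delta\le-3\epsilon/4$, apply it and return to step 2. Otherwise output the current prompt. Stop in any case after $\lfloor4G/\epsilon\rfloor$ edits, where $G$ bounds the losses.

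## 3 Complexity Analysis

### 3.1 Assumptions

**Assumption 3.1 (Bounded Loss).** $|\mathcal L^k(\Phi)|\le G$ for all $k$ and $\Phi$.

**Assumption 3.2 (Bounded Edit Diversity).** Every edit satisfies
$$\mathrm{Var}_k(\Delta^k)\le\delta\max\{|\Delta|,\epsilon\}^2.$$

Edit effects are the directional derivatives of the expected loss, in the token probabilities, at a deterministic prompt. Assumption 3.2 is thus a discrete counterpart of gradient diversity $\lambda=1+\delta$ (Yin et al., 2018), with an additive floor as in Karimireddy et al. (2020). Wang et al. impose diversity position by position. We impose it edit by edit, because otherwise one very harmful token can mask disagreement about all the others.

### 3.2 The Client Complexity of Federated BDPL

All proofs are in Appendix A.

**Theorem 3.3 (Lower Bound).** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $N\ge2$, $\delta>0$ and $G/\epsilon\ge(H\max\{\delta,1/\delta\})^{12}$. Suppose that
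$$Q\le N^{cn},\qquad 1\le m\le\frac{c\,H}{\log(1+1/\delta)\,\log(H+H/\delta)}.$$
Then for every $(m,Q)$-protocol there is an instance satisfying Assumptions 3.1 and 3.2 on which its output is $\epsilon$-locally optimal with probability at most $1/5$.

**Theorem 3.4 (Upper Bound).** Under Assumptions 3.1 and 3.2, Algorithm 1 with a suitable $J$ outputs an $\epsilon$-locally optimal prompt with probability at least $0.95$. It uses
$$m=O\Big(1+\frac H{\log(1+1/\delta)}\Big)$$
clients and at most $mnN(1+4G/\epsilon)$ queries.

When $G/\epsilon$ and $\delta$ are polynomially bounded in $H$ and $n$ is large, this query count lies within the budget of Theorem 3.3. The two bounds then differ by the factor $O(\log(H+H/\delta))$.

**Corollary 3.5 (Limit on Reducing Participation).** In the setting of Theorem 3.3, fix $\delta$ and let $n$ be large. Suppose a protocol runs $S$ rounds with $K_*$ clients each, makes at most $N^{cn}$ queries, and succeeds on every instance with probability above $1/5$. Then $SK_*=\Omega(H/\log H)$. In particular, a protocol with one client per round needs that many rounds, however it divides its queries among local steps.

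The hard instances have several further properties that might have been expected to make them easy.

**Proposition 3.6 (Properties of the Hard Instances).** For $\delta\le1$, the instances in Theorem 3.3 also satisfy the following.

1. Every $\epsilon$-locally optimal prompt globally minimizes every client's loss. Any single client can find one with $N^n$ queries.
2. For every client and every edit, $|\Delta^k-\Delta|\le\max\{|\Delta|,\epsilon\}$.
3. If $N\ge3$, position-wise diversity holds with no floor. At every prompt and position, $\sum\mathbb E_k(\Delta^k)^2\le(1+\delta)\sum\Delta^2$, where the sums run over the edits at that position.

Neither the floor in Assumption 3.2 nor the constant in property 2 can be given up.

**Proposition 3.7 (Two Easy Cases).** Under Assumption 3.1, the following numbers of clients suffice for success probability $0.9$, with $O(nN(1+G/\epsilon))$ queries per client.

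1. If every edit has $\mathrm{Var}_k(\Delta^k)\le\delta\Delta^2$, then $O\big(1+\log(2+nNG/\epsilon)/\log(1+1/\delta)\big)$ clients suffice.
2. If $|\Delta^k-\Delta|\le\kappa\max\{|\Delta|,\epsilon\}$ always holds for a constant $\kappa<1$, then one client suffices.

**Remark 3.8.** The mechanism behind Theorem 3.3 is regression to the mean. A random edge goes uphill on average, so the learner must select edges that look good to its participants. Those edges look slightly worse to everyone else. After $\ell$ steps the smallest counter belongs to a participant's cell, and that cell is marked. The learner could have computed this verdict itself, so exploring other branches reveals nothing about the other clients. Reaching a terminal state takes $q$ marks, but $m$ clients have fewer than $q$ prefixes.

## 4 Related Works

### 4.1 Black-box and Federated Prompt Tuning

Diao et al. (2023) introduced BDPL, and Lin et al. (2023) federated it. Wang et al. (2025) select $K_*=1$ by minimizing an upper bound on queries, and prove no lower bound. Akinwande et al. (2024) explain the generalization of discrete prompts through their short descriptions. Theorem 3.4 is a routine argument of that kind. Theorem 3.3 shows that its dependence on description length is nearly unavoidable, even for local optimality.

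### 4.2 Oracle and Sample Complexity

Aldous (1983) proved exponential query lower bounds for exact local search on the hypercube. Our instances need only polynomially many queries once enough clients take part. Song et al. (2022) count noisy evaluations for equilibria of potential games, and Arjevani et al. (2023) count stochastic gradient calls. Neither bounds the number of distinct, freely reusable data sources. Foster et al. (2019) and Novoselov et al. (2026) allow sample reuse, but treat convex objectives. The two-register encoding follows the style of local search reductions in Johnson et al. (1988).

### 4.3 Adaptive Data Analysis and Fingerprinting

The closest lower bounds are those of Hardt and Ullman (2014) and Steinke and Ullman (2015). They use fingerprinting codes (Boneh and Shaw, 1998; Tardos, 2008) to identify a sample and make it uninformative, and we borrow that plan. Uniformly distributed column biases appear in Bun et al. (2017). Accusing only the most suspicious user appears in Nuida et al. (2009), and repeatedly splitting a suspect group is due to Fiat and Tassa (2001). Proposition 3.7(1) uses the idea of replicability (Impagliazzo et al., 2022).

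What we add is a tracer that survives exponentially many rewinds, fits inside one prompt, and forms a landscape with no other local optima.

## 5 Discussions and Future Works

**Remaining Gaps.** The extra logarithm in Theorem 3.3 is the number of bits in a counter, and we do not know whether it can be removed. The exponent $12$ is not optimized. Some condition on $G/\epsilon$ is necessary: for fixed $\delta$, drawing a fresh panel at each step uses only $O((G/\epsilon)\log(nNG/\epsilon))$ clients.

**Scope.** The lower bound covers any prompt sampled or decoded from a learned distribution. It does not cover the weaker goal of finding a mixed stationary point of the relaxation. We verify diversity at deterministic prompts, not at every Gumbel-Softmax parameter. The losses are worst-case tables, and we make no claim that real language models produce them.

## 6 Conclusion

Participation can be reduced to one client per round. Over the whole run, however, a query-efficient learner needs nearly $n\log N$ different clients in the worst case, even when they are almost identical. Local search with a fixed panel comes within a logarithmic factor of this limit.

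## References

- Akinwande, Jiang, Sam, Kolter. Understanding prompt engineering may not require rethinking generalization. ICLR, 2024.
- Aldous. Minimization algorithms and random walk on the d-cube. Ann. Probab., 1983.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
- Bellare, Rogaway. The security of triple encryption and a framework for code-based game-playing proofs. EUROCRYPT, 2006.
- Boneh, Shaw. Collusion-secure fingerprinting for digital data. IEEE Trans. Inf. Theory, 1998.
- Bun, Steinke, Ullman. Make up your mind: The price of online queries in differential privacy. SODA, 2017.
- Diao et al. Black-box prompt learning for pre-trained language models. TMLR, 2023.
- Fiat, Tassa. Dynamic traitor tracing. J. Cryptology, 2001.
- Foster, Sekhari, Shamir, Srebro, Sridharan, Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.
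- Hardt, Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
- Impagliazzo, Lei, Pitassi, Sorrell. Reproducibility in learning. STOC, 2022.
- Johnson, Papadimitriou, Yannakakis. How easy is local search? JCSS, 1988.
- Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- Lin et al. Efficient federated prompt tuning for black-box large pre-trained models. arXiv preprint, 2023.
- Novoselov, Dorn, Dvinskikh, Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
- Nuida et al. An improvement of discrete Tardos fingerprinting codes. Des. Codes Cryptogr., 2009.
- Song, Mei, Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? ICLR, 2022.
- Steinke, Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
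- Tardos. Optimal probabilistic fingerprint codes. J. ACM, 2008.
- Wang, Fang, Yin, Gu, Chen, Wang, Chang, Ling. FedOne: Query-efficient federated learning for black-box discrete prompt learning. ICML, 2025.
- Yin et al. Gradient diversity: A key ingredient for scalable distributed learning. AISTATS, 2018.

## Appendix A: Complexity Analysis

### A.1 Notations and Parameter Sizes

In this subsection and in Lemmas A.1–A.3, we assume the hypotheses of Theorem 3.3 with $\delta\le1$ and $\epsilon=1/2$. We round $m$ up to a power of two.

Since $g=O(\log(2/\delta))$, we have $q=O(cH/\log(H/\delta))$, so $q\le H$ for small $c$. Hence
$$R=O(H^3/\delta),\qquad \ell=O(H^9/\delta^2),\qquad (q+1)W=O(H^{11}\delta^{-5/2}).$$
Markings of size $i$ are binary trees with $i$ nodes, so there are at most $4^i$ of them. It follows that
$$\log|\mathcal S|\le\lceil H/400\rceil+2(q+1)+\log(\ell+1)+q\log(R\ell+1)=\lceil H/400\rceil+O(cH).$$
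Also $m\log K=O(q\log H)=O(cH)$.

For large $n$ we have $r-1\ge n/5$ and $b\le nN\le2^{cH}$. For all $N\geq 2$ we have $\lfloor N/2\rfloor\ge\frac12\log N$. Put $M=1+2b(Q+1)$. Choosing $c$ small and then $n_0$ large gives
$$|\mathcal S|\le2^{H/200},\qquad K^m\le2^{H/2000},\qquad M\le2^{H/2000},$$
$$b\ge H/10,\qquad N^{r-1}\ge2^{H/5},\qquad 2(q+1)W\le(H/\delta)^{12}.\tag{3}$$
There are $N^{r-1}$ zero-sum words, so the injection $\pi$ exists.

Let $\mathcal E$ be the event that every key satisfies $|X_{e,w}/R-p_e|\le\gamma/2$ and every inner state has an outgoing edge with $p_e\le1/16$. By Hoeffding's inequality, a given key violates its bound with probability at most $2e^{-R\gamma^2/2}\le2e^{-H}$. Since $(15/16)^b\le2^{-H/110}$,
$$\Pr(\mathcal E^c)\le|\mathcal S|\big(2bqe^{-H}+2^{-H/110}\big)\le1/2.$$

Define the *level* of a valid prompt as the size of its owner's marking, and give invalid prompts level $-1$. For all $k$ and $\Phi$,
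$$|\mathcal L^k(\Phi)+W\,\mathrm{level}(\Phi)|\le A\ell.\tag{4}$$
In particular $|\mathcal L^k|\le(q+1)W$, so Assumption 3.1 follows from (3). In every state, the fraction of silenced clients is at most $q/K\le\delta/64$.

### A.2 Lemmas

The first lemma locates the solutions.

**Lemma A.1 (Local Optima).** On $\mathcal E$, the $\epsilon$-locally optimal prompts are exactly the resting prompts of terminal states.

*Proof.* These prompts have loss $-qW$ for every client. By (2) and (4), this is the global minimum. For every other prompt we give an edit with $\Delta<-1/2$. At least $63/64$ of the clients are live, and by (4) an edit that raises the level has $\Delta\le-(W-2A\ell)<-1$.

- *Invalid prompt.* Move one token toward $\Phi_0$. Either $\Delta=-1$ or the level rises.
- *Writing prompt.* Correct one token of the unsealed half, or seal that half if $d=0$. The owner is unchanged and the offset falls by one.
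- *Handover prompt.* Unseal the half holding the choice. Again the owner is unchanged and the offset falls by one.
- *Resting prompt of an inner state.* Enter a choice with $p_e\le1/16$. All its keys are at most $R/8$, so live clients have $\Delta^k\le-A/8+n=-n$.
- *Resting prompt of a closing state.* Enter any choice. If (1) holds, the level rises. Otherwise all counters exceed $R\ell/3$, and live clients have $\Delta^k\le-A\ell/12+n\le-2\ell$. Hence $\Delta\le-\ell$. ∎

The second lemma controls heterogeneity on all edits, including those that no protocol is likely to reach. Call an edit *exceptional* if it joins two valid prompts with one sealed half, that half names an inner state, and the edit changes its choice register.

**Lemma A.2 (Diversity).** On $\mathcal E$, every edit satisfies
$$\mathrm{Var}_k(\Delta^k)\le\frac\delta8\Delta^2+\frac\delta{16}\epsilon^2\,\mathbf 1\{\text{exceptional}\},\qquad \max_k|\Delta^k-\Delta|\le\max\{|\Delta|,\epsilon\}.$$

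*Proof.* If both prompts are invalid, all clients agree.

If the levels differ, (4) places all $\Delta^k$ in an interval of length $4A\ell$, while $|\Delta|\ge W-2A\ell\ge6A\ell/\sqrt\delta$. The variance is then at most $4A^2\ell^2\le\delta\Delta^2/9$, and the deviations are at most $2|\Delta|/3$.

It remains to treat two valid prompts of equal level. The edit cannot change a sealed name, because names have coordinate sum zero. An edit of a seal, of an unsealed register, or between two handover prompts preserves the owner. The only other possibility is an edit of the choice register in the single sealed half. Then the owners are a state and its child, or two children of one state.

In each case the two owners have the same marking. Let $\beta\le\delta/64$ be its silenced fraction. Silenced clients have $\Delta^k=0$, so the mean effect over live clients is $\Delta/(1-\beta)$. If the effects of live clients lie in an interval of length $\omega$, then
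$$\mathrm{Var}_k(\Delta^k)\le\frac\beta{1-\beta}\Delta^2+\frac{\omega^2}4\le\frac\delta{63}\Delta^2+\frac{\omega^2}4.$$
The deviation $|\Delta^k-\Delta|$ equals $|\Delta|$ for silenced clients and is at most $\omega+|\Delta|/63$ for live ones. Both claims now follow from three bounds on $\omega$.

- If the owners are equal, or are both children of a closing state, then $\omega=0$.
- An exceptional edit involves the keys of at most two edges, so $\omega\le2A\gamma=\sqrt\delta\,\epsilon/2$.
- If the owners are a closing state and its child, then (1) fails, since the levels are equal. Thus $\omega\le A\gamma\ell=\sqrt\delta\,\ell/8$. The last case of Lemma A.1 gives $|\Delta|\ge\ell$, so $\omega\le\sqrt\delta\,|\Delta|/8$. ∎

The third lemma shows that a fixed set of participants cannot reach a solution. Its proof is an identical-until-failure comparison in the style of Bellare and Rogaway (2006).

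**Lemma A.3 (Tracing under Backtracking).** Fix a set $P$ of $m$ clients and a deterministic protocol that makes at most $Q$ queries, all to $P$. Over the unconditioned random instance, it outputs a resting prompt of a terminal state with probability at most $2^{-H/1000}$.

*Proof.* Treat the output as one more query. Call a cell *inside* if it is a prefix of a member of $P$, and *outside* otherwise. For a closing state, put
$$\mu=\min\Big\{R\ell/3,\ \min_{v\text{ inside}}C_v\Big\},$$
where an empty minimum is $+\infty$.

*Step 1: the real experiment.* We generate the instance as it is needed. Initially only $s_0$ is *discovered*, and its name is drawn. Each query is processed in two stages.

First, consider each name register holding a zero-sum word that is neither a discovered name nor previously rejected. Decide, with the correct conditional probability, whether the word names an undiscovered state. If it does not, *reject* it.

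Second, *open* each discovered non-terminal state that is named in the query and has not been opened before. That is, draw the data of its $b$ edges, declare its children discovered, and give them distinct names drawn uniformly from the zero-sum words neither used nor rejected.

This reproduces the law of the true interaction until one of the following failures occurs.

- (F1) A queried word names an undiscovered state.
- (F2) A child receives the nonce of a state discovered earlier.
- (F3) A drawn key has $|X_{e,w}/R-p_e|>\gamma/2$.
- (F4) An opened closing state has an outside cell $w$ with $C_w\le\mu$.

Before any failure, at most $M$ states are discovered and at most $M$ words are rejected. By (3), the probability that the first failure is (F1), (F2) or (F3) is at most
$$\frac{M|\mathcal S|}{2^{H/5}-2M}+M^22^{-H/400}+2Mqe^{-H}.\tag{5}$$

*Step 2: the ideal experiment.* We make three changes. Every word tested in the first stage is rejected. Every child is treated as a new state. At a closing state, the inside cell of smallest counter is marked if that counter is at most $R\ell/3$, with the same tie rule, and otherwise nothing is marked.

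The two experiments can be coupled to agree until the first failure. To see this for the marking rule, note that the counters of a discovered closing state are sums of keys along the $\ell$ edges leading to it. Without (F3), the second condition in (1) is false. Without (F4), every outside counter exceeds $\mu$. The first condition in (1) then holds exactly when some inside counter is at most $R\ell/3$, and in that case all minimizers are inside.

Hence the probability that the first real failure is (F4) is at most the probability of (F4) in the ideal experiment.

*Step 3: outside counters are larger.* Let the *record* of the ideal experiment consist of the rejected words and the tree of discovered states, with their names, markings, values of $j$ and inside keys.

The record determines every answer. Indeed, it determines the validity, owner and offset of each queried prompt, and for $k\in P$ formula (2) uses only inside counters. The ideal marking rule also uses only the record. Thus the variables $p_e$ and the outside keys influence nothing in the record after the inside keys of $e$ have been drawn. Conditional on the complete record, they are independent across edges, and on each edge their law is the posterior given that edge's inside keys.

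Fix a discovered closing state with $t\le q$ inside cells, and fix an outside cell $w$. On each of the $\ell$ edges leading to this state, the uniform prior on $p_e$ gives
$$\mathbb E[X_{e,w}\mid\text{record}]=R\,\frac{1+\sum_{v\text{ inside}}X_{e,v}}{tR+2}.$$
Sum over the edges. Using $C_v\ge\mu$ for inside $v$, $\mu\le R\ell/3$ and $tR+2\le2qR$, we obtain
$$\mathbb E[C_w\mid\text{record}]\ge\frac{R(\ell+t\mu)}{tR+2}=\mu+\frac{R\ell-2\mu}{tR+2}\ge\mu+\frac\ell{6q}.$$
This includes the case $t=0$.

Given the record, $\mu$ is fixed and $C_w$ is a sum of $\ell$ independent variables in $[0,R]$. Hoeffding's inequality gives
$$\Pr(C_w\le\mu\mid\text{record})\le\exp\Big(-\frac\ell{18q^2R^2}\Big)\le e^{-H}.$$
So (F4) has probability at most $Mqe^{-H}$ in the ideal experiment. Adding (5), the probability of any real failure is at most $2^{-H/1000}$ for $n\ge n_0$.

*Step 4: no terminal state is discovered.* Without a failure, every discovered marking consists of prefixes of members of $P$. The number of such prefixes is at most
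$$\sum_{i=0}^{\log m}2^i+gm=2m-1+gm<q.$$
Hence no discovered state is terminal. Since (F1) does not occur, the output contains no name of a terminal state. ∎

The last lemma is the standard median-of-means estimate, stated for every $\delta>0$.

**Lemma A.4 (Panel Accuracy).** Fix $E\ge2$ edits, each with a number $u\ge0$ such that $\mathrm{Var}_k(\Delta^k)\le\delta u^2$. With probability at least $0.95$, a panel of $O(1+\log E/\log(1+1/\delta))$ clients satisfies $|\hat\Delta-\Delta|\le u/4$ on all of them.

*Proof.* By Chebyshev's inequality, a group mean errs by more than $u/4$ with probability at most $\rho=16\delta/\lceil256\delta\rceil\le1/16$. The median errs only if at least half of the groups do, which has probability at most $(4\rho)^{J/2}$. Take the least odd $J$ that makes this at most $1/(20E)$.

If $\delta>1/256$, then $J=O(\log E)$ and the groups have size $O(\delta)$. If $\delta\le1/256$, the groups have size one and $4\rho\le\delta^{1/4}$, so $J=O(1+\log E/\log(1/\delta))$. ∎

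### A.3 Proofs of the Main Results

**Proof of Theorem 3.3.** First let $\delta\le1$. Multiplying all losses by $2\epsilon$ reduces the claim to $\epsilon=1/2$.

Fix the protocol's random seed. For each set $P$ of $m$ clients, consider the protocol that aborts when asked to query outside $P$. Every run of the original protocol is a run of one of these at most $K^m$ protocols. By Lemma A.3 and (3), it outputs a resting prompt of a terminal state with probability at most $2^{-H/2000}$.

Now average over the seed and condition on $\mathcal E$. Every resulting instance satisfies Assumption 3.1, and it satisfies Assumption 3.2 by Lemma A.2. By Lemma A.1, the success probability under this distribution is at most $2^{1-H/2000}\le1/10$. The same bound therefore holds for some fixed instance.

Next let $\delta>1$, and put $D=\lfloor(\delta+1)/2\rfloor\ge\delta/3$. Take the distribution above for diversity $1$. It defeats protocols with $m_1=\Theta(H/\log H)$ clients and has $K\ge m_1$. Place the functions $D\mathcal L^k$ into $KD$ slots by a uniformly random injection, and give the other slots zero loss.

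The objective is unchanged, and the losses are bounded by $DH^{12}\epsilon\le G$. With $u=\max\{|\Delta|,\epsilon\}$, the variance of an edit is at most
$$D(\Delta^2+u^2)-\Delta^2\le(2D-1)u^2\le\delta u^2.$$

After decreasing $c$, the hypothesis gives $m\le m_1D/20$. Each newly contacted slot is occupied with conditional probability at most $K/(KD-m)\le2/D$. By Markov's inequality, the protocol contacts more than $m_1$ occupied slots with probability at most $1/10$.

An $(m_1,Q)$-protocol for the original distribution can simulate the run by drawing the injection itself and aborting in that event. The success probability is therefore at most $1/10+1/10$. ∎

**Proof of Theorem 3.4.** There are at most $nN^{n+1}\le2^{3H}$ edits. Apply Lemma A.4 to all of them with $u=\max\{|\Delta|,\epsilon\}$, and assume that its conclusion holds.

An edit with $\Delta<-\epsilon$ has $\hat\Delta<-3\epsilon/4$. An edit with $\hat\Delta\le-3\epsilon/4$ has $\Delta\le-\epsilon/2$. Since $\mathcal L$ has range at most $2G$, no acceptable edit remains after at most $\lfloor4G/\epsilon\rfloor$ steps, and the prompt is then $\epsilon$-locally optimal. Each pass through step 2 costs at most $mnN$ queries. ∎

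**Proof of Corollary 3.5.** The protocol contacts at most $SK_*$ distinct clients, so Theorem 3.3 applies. ∎

**Proof of Proposition 3.6.** By (2) and (4), every minimizer of $\mathcal L^k$ is valid and has a terminal owner, and all resting prompts of terminal states are minimizers. A client can list its minimizers and select one with a single sealed half whose choice register is blank. With Lemma A.1, this proves property 1.

Property 2 is part of Lemma A.2.

For property 3, fix a prompt and a position. There are at most $\lfloor N/2\rfloor$ exceptional edits at that position. If there is one, then each of the $\lceil N/2\rceil-1\ge\frac12\lfloor N/2\rfloor$ tokens above $\lfloor N/2\rfloor$ turns the valid prompt into an invalid one, so its edit has $|\Delta|\ge\epsilon$. Hence $\epsilon^2$ times the number of exceptional edits is at most $2\sum\Delta^2$. Summing Lemma A.2 gives $\sum\mathrm{Var}_k(\Delta^k)\le\frac\delta4\sum\Delta^2$. ∎

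**Proof of Proposition 3.7.** For part 1, let $T=1+\lceil40nNG/\epsilon\rceil$. Consider the walk that proposes $T$ uniformly random edits and accepts exactly those with $\Delta<0$. Its loss never increases. At a prompt that is not $\epsilon$-locally optimal, the expected decrease is at least $\epsilon/(nN)$. The expected number of such prompts among the first $T$ iterates is therefore at most $2GnN/\epsilon\le T/20$.

This walk is independent of the panel. By Lemma A.4 with $u=|\Delta|$, the panel gets all $T$ signs right with probability at least $0.95$. Run the walk with the estimated signs and output a uniformly random one of the first $T$ iterates. The success probability is at least $0.9$.

For part 2, let one client apply edits with $\Delta^k<-(1-\kappa)\epsilon$ until none remains. This takes at most $2G/((1-\kappa)\epsilon)$ steps. An edit with $\Delta<-\epsilon$ would have $\Delta^k\le(1-\kappa)\Delta<-(1-\kappa)\epsilon$, so the final prompt is $\epsilon$-locally optimal. ∎
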